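# Exact Soundness of ℓ₁-norm Regularization for Two-dimensional Blind Deconvolution: Edge Separability and Edge Orientation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard model for blind image deblurring minimizes the ℓ₁-norm of the image gradient plus the squared ℓ₂-norm of a non-negative kernel of unit mass. Wang, Li and Ji proved that this model is sound for one-dimensional trains of separated spikes. The gradient of a planar image is never of that form. This paper proves that the model is exactly sound in the plane. For a piecewise constant image with separated, smooth, curved edges, and for a dense class of kernels, the truth is the unique global minimizer up to a shift whenever the blur size is below a positive threshold. The competing images are arbitrary functions of bounded variation. With noise, the squared kernel error is linear in the noise level. The admissible regularization weights come from comparing, direction by direction, the edges of the image with the energy of the kernel. The same comparison gives recovery in the small-blur limit for every image of bounded variation and every square-integrable kernel. Two examples show that a single corner can destroy exactness, and that on polygons the model can fail even in the limit.

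**Key words.** Blind deconvolution, ℓ₁ regularization, total variation, global minimizer, region selection

**AMS subject classifications.** 68U10, 94A08, 49Q20

## 1. Introduction

Blind deblurring asks for a kernel and a sharp image, given only their noisy convolution. The kernel is short and the image gradient is sparse, so the problem is usually posed in the gradient domain. Let

$$\mathcal A=\{a\in L^2(\mathbb R^2): a\ge0,\ \textstyle\int a=1,\ \operatorname{supp}a\subset B_1\},\qquad a^k(v)=k^{-2}a(v/k),$$

where $B_r$ is the closed disc of radius $r$ about the origin and $k>0$ is the blur size. A true kernel $a_0\in\mathcal A$ and a true image $u_0\in BV(\mathbb R^2)$ produce a measurement $b$ with

$$\|a_0^k*Du_0-b\|_1\le\epsilon. \tag{1.1}$$

Here $\|\cdot\|_1$ is the total mass of a measure, with the Euclidean norm on vectors. We study the model

$$\min_{a\in\mathcal A,\ u\in BV(\mathbb R^2)}\ \|Du\|_1+\nu\|a\|_2^2\qquad\text{subject to}\qquad\|a^k*Du-b\|_1\le\epsilon. \tag{1.2}$$

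The basic question is whether its global minimizer is the truth.

Wang, Li and Ji [16] answered this question for discrete one-dimensional signals. Suppose that the non-zero entries of a signal $x_0$ are far enough apart and that $0<2\nu\|a_0\|_2^2\le\|x_0\|_1$. Then the noise-free minimizers are exactly the shifts of the truth. They used this result to motivate a region selection method for images.

Their theorem does not cover the planar problem, because $Du_0$ gives no mass to points. Three further difficulties appear:

- Blurring a curved edge strictly lowers the ℓ₁-norm of its gradient, whereas their proof starts from the conservation of this norm.
- A short piece of an edge sees essentially one projection of the kernel.
- Edges can be deformed, so the single shift ambiguity becomes an infinite-dimensional family of near ambiguities.

We show that (1.2) is nevertheless exactly sound at positive blur size.

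**Notations.** We write $\hat a(\xi)=\int a(v)e^{-i\xi\cdot v}dv$, $\check a(v)=a(-v)$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. A *direction* $\theta$ is a unit vector up to sign, and $d\theta$ is the angular measure on directions, of total mass $\pi$. The distance $\operatorname{dist}(a,a_0)$ is the $L^2$ distance after both kernels have been translated to have centroid $0$. Constants in $\lesssim$ and $O(\cdot)$ may depend on $a_0,u_0,\nu$, but not on $k$, $\epsilon$ or the competing pair.

**Organization.** Sections 1.1–1.3 cover earlier work, the main results and their meaning for region selection. Section 2 contains the proofs and two counterexamples. Section 3 concludes.

### 1.1. Related works

Total variation blind deconvolution was developed by Chan and Wong [4]. Without a kernel penalty, such models prefer the no-blur solution [2, 12, 13]. Remedies based on the ℓ₂-norm of the kernel are studied in [10, 18].

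Recovery theory has concentrated on point sources. Zhang et al. [20] treat a single spike. Kuo et al. [11] treat random spikes and shift-incoherent kernels. Sun and Donoho [15] refine an initial guess by convex programming when the spikes are random. The closest work is [16]. From it we take the model, the idea of testing the constraint against a signal built from the true kernel, and the scalar inequality behind the bound on $\nu$.

In the plane, Hall and Qiu [8] estimate the kernel from a known test pattern. Bianchi [3] shows that the convolution of the indicators of two smooth, positively curved convex bodies determines the pair within that class, up to trivial ambiguities. Neither result concerns a regularized model. To our knowledge, no earlier theorem identifies the global minimizers of (1.2) for an image with curved edges.

Several of our tools are known. Cho et al. [5] estimate kernels from the fact that a straight edge reveals a Radon projection. Lemma 2.1 is in the spirit of the blow-up method [7]. Dual certificates are standard for total variation with a known operator; see [6]. Our certificate is only approximate. The main new step is Proposition 2.6, a stability estimate for the linearized blind problem, which absorbs the errors of that certificate completely.

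### 1.2. Main results

**Definition 1.1.** An image $u_0\in BV(\mathbb R^2)$ is *edge-separable* if $Du_0=Jn\,\mathcal H^1|_\Gamma$. Here $\Gamma$ is a finite union of disjoint simple closed $C^\infty$ curves, $n$ is a smooth unit normal, and $J>0$ is constant on each curve.

Let $\kappa$ be the curvature of $\Gamma$. The amount of edge and the amount of kernel energy in the direction $\theta$ are

$$L(\theta)=\sum_{\sigma\in\Gamma:\ n(\sigma)=\pm\theta,\ \kappa(\sigma)\ne0}\frac{J(\sigma)}{|\kappa(\sigma)|},\qquad E(\theta)=\frac1{4\pi^2}\int_{\mathbb R}|\hat a_0(\lambda\theta)|^2|\lambda|\,d\lambda .$$

Our condition on the weight is

$$0<2\nu E(\theta)<L(\theta)\qquad\text{for every }\theta. \tag{1.3}$$

Since $\int E\,d\theta=\|a_0\|_2^2$ and $\int L\,d\theta\le\|Du_0\|_1$, this is the condition of [16] imposed in each direction separately. It holds for all small $\nu$ if $E$ is bounded and every direction is normal to $\Gamma$ at some point of non-zero curvature. One positively curved contour is enough.

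**Definition 1.2.** A kernel $a_0$ has *order $s$* if there is $C_0$ such that, for all unit vectors $\theta$ and all $\lambda\in\mathbb R$,

$$|\hat a_0(\lambda\theta)|\le C_0\langle\lambda\rangle^{-s}, \tag{1.4}$$

$$\max_{|r|\le C_0}|\hat a_0((\lambda+r)\theta)|\ge C_0^{-1}\langle\lambda\rangle^{-s}. \tag{1.5}$$

The transform may have zeros, and no symmetry or incoherence is required. By analyticity, (1.5) is a restriction only for large $\lambda$. For example, if $\beta$ is smooth and positive, a kernel proportional to $\beta(v)(1-|v|^2)_+^\alpha$ has order $\alpha+3/2$. A proper convex combination of a kernel of order $s$ and a $C^\infty$ kernel again has order $s$. Hence the kernels of any given order $s>8$ are dense in $\mathcal A$.

**Theorem 1.3 (Edge-separable image with noise-free measurement).** *Let $u_0$ be edge-separable, let $a_0\in\mathcal A$ have order $s>8$, and let $\nu$ satisfy (1.3). There is $k_0>0$ such that, for $0<k\le k_0$ and $\epsilon=0$, the set of global minimizers of (1.2) is*

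$$\{(a_0(\cdot-v),\,u_0(\cdot+kv)):\ a_0(\cdot-v)\in\mathcal A\}.$$

Call a feasible pair *competitive* if its cost does not exceed that of $(a_0,u_0)$. Every global minimizer is competitive. Let $\operatorname{err}(k,\epsilon,\nu)$ be the supremum of $\operatorname{dist}(a,a_0)$ over all $b$ satisfying (1.1) and all competitive pairs.

**Theorem 1.4 (Edge-separable image with noisy measurement).** *Under the assumptions of Theorem 1.3, there are $k_0,C>0$ such that*

$$\operatorname{err}(k,\epsilon,\nu)^2\le C\epsilon\qquad\text{for all }0<k\le k_0,\ \epsilon\ge0.$$

*If (1.5) is dropped, the same statement holds with $C(\epsilon+k^2)$ on the right. This covers every $C^9$ kernel.*

The first bound implies that the normalized correlation between the true and estimated kernels is at least $1-O(\epsilon)$. This is the same dependence on noise as in [16, Theorem 1.5].

For small blurs, approximate recovery needs neither separation nor smoothness. For $u_0\in BV(\mathbb R^2)$, let $W$ be the push-forward of the jump part of $|Du_0|$ under the map sending a jump point to its normal direction. For an edge-separable image, $W\ge L\,d\theta$.

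**Theorem 1.5 (General image and kernel).** *Let $u_0\in BV(\mathbb R^2)$ and $a_0\in\mathcal A$.*

1. *If $\nu>0$ and $2\nu E\,d\theta\le W$, then $\operatorname{err}(k,\epsilon,\nu)\to0$ as $k,\epsilon\to0$.*
2. *If the support of $W$ contains every direction, then $\lim_{\nu\downarrow0}\limsup_{k,\epsilon\to0}\operatorname{err}(k,\epsilon,\nu)=0$.*

*Remark 1.6.* The threshold $k_0$ is not explicit, and we do not claim that the exponent $8$ or the factor $2$ in (1.3) is optimal. Discontinuous kernels, such as the ideal defocus disc, are covered only by Theorem 1.5. The results describe global minimizers and do not provide an algorithm for finding them.

### 1.3. Region selection

A region whose margin has a single gray level can be extended by a constant, so the theorems apply to it. They give two criteria for a good region: its edges should be separated, and their orientations should cover all directions. Examples 2.9 and 2.10 show that neither criterion can be discarded.

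The selector of [16] measures how much of the ℓ₁-norm is lost under further blurring. As $k\to0$, this loss vanishes for both a square and a disc. Yet there is a kernel that (1.2) recovers exactly from the disc and misses by a fixed amount on the square. Orientation therefore has to be tested as well, and $\min_\theta L(\theta)$ is the score suggested by (1.3). This complements the empirical rules of [9, 19].

## 2. Main body

We first prove Theorem 1.5, which brings every competitive kernel close to the truth. We then construct an approximate certificate and remove its errors.

Translating $a$ by $v$ and $u$ by $-kv$ changes neither the cost nor $a^k*u$. In Sections 2.1–2.4 we therefore assume that all kernels have centroid $0$ and are supported in $B_2$.

### 2.1. Model (1.2) for general images

Let $\pi_\theta a$ be the push-forward of $a\,dv$ under $v\mapsto\theta\cdot v$. Define

$$N(\theta,a)=\inf\{\|h\|_1:\ h\text{ is a finite signed measure on }\mathbb R,\ \pi_\theta a*h=\pi_\theta a_0\}\in[1,\infty].$$

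For $q\in C_c(\mathbb R)$ and $e\in\mathbb R^2$, put $q^a_e(t)=\int q(t+e\cdot v)a(v)\,dv$. By the Hahn–Banach and Riesz theorems, $N(\theta,a)$ is the least $N$ such that

$$|q^{a_0}_\theta(0)|\le N\|q^a_\theta\|_\infty\qquad\text{for all }q\in C_c(\mathbb R), \tag{2.1}$$

and the infimum is attained when it is finite. Thus $N$ is lower semicontinuous in $\theta$ and under weak convergence of $a$. When $N$ is finite, the Fourier transform gives

$$|\hat a_0(\lambda\theta)|\le N(\theta,a)\,|\hat a(\lambda\theta)|. \tag{2.2}$$

**Lemma 2.1.** *Fix $\nu>0$. Let $(a_j,u_j)$ be competitive for parameters $k_j,\epsilon_j\to0$. Suppose that $a_j\rightharpoonup a$ in $L^2$ and $\|a_j\|_2\to\alpha$. Then*

$$\int(N(\theta,a)-1)\,dW+\nu\alpha^2\le\nu\|a_0\|_2^2 .$$

*Proof.* Pass to a subsequence along which $|Du_j|$ converges vaguely to a measure $\mu$. We have

$$\|a_j^{k_j}*Du_j-a_0^{k_j}*Du_0\|_1\le2\epsilon_j. \tag{2.3}$$

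Testing against a fixed $\eta\in C_c(\mathbb R^2;\mathbb R^2)$ gives $\mu\ge|Du_0|$. Let $\rho\ge1$ be the density of the absolutely continuous part of $\mu$ with respect to $|Du_0|$.

Up to an $\mathcal H^1$-null set, the jump set is covered by countably many $C^1$ graphs, and its normal agrees with theirs [1, Theorem 3.78]. Write one such graph as $\{T=0\}$, with $T\in C^1$ and $\nabla T\neq0$. Test (2.3) against $p_j=\eta\,q(T/k_j)$. Uniformly in $z$,

$$\check a_j^{k_j}*p_j(z)=\eta(z)\,q^a_{\nabla T(z)}(T(z)/k_j)+o(1),$$

and the same formula holds with $a_0$ in place of $a_j$ and $a$. Since $q$ has compact support, dominated convergence yields

$$\Big|\int_{\{T=0\}}q^{a_0}_{\nabla T}(0)\,\eta\cdot dDu_0\Big|\le\int|\eta|\,\|q^a_{\nabla T}\|_\infty\,d\mu .$$

As $\eta$ is arbitrary, $|q^{a_0}_{\nabla T}(0)|\le\rho\|q^a_{\nabla T}\|_\infty$ at $|Du_0|$-almost every point of the graph. Let $q$ run through a countable dense set. After a rescaling of $q$, (2.1) shows that $\rho\ge N(n,a)$ almost everywhere on the jump set. Hence

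$$\liminf\|Du_j\|_1\ge\|Du_0\|_1+\int(N-1)\,dW .$$

Competitiveness gives the claim. ∎

**Lemma 2.2.** *If $\|a\|_2\le\|a_0\|_2$ and $N(\theta,a)=1$ for a dense set of directions, then $a=a_0$.*

*Proof.* By (2.2) and continuity, $|\hat a_0|\le|\hat a|$ everywhere. The norm inequality forces $|\hat a_0|=|\hat a|$. If $N(\theta,a)=1$, the optimal $h$ has integral $1$ and norm $1$, so it is a probability measure. Also $|\hat h|=1$ near $0$, so $h$ is a point mass. Both kernels are centered, hence $h=\delta_0$. Thus $\hat a=\hat a_0$ on a dense set of lines. ∎

*Proof of Theorem 1.5.* For fixed $\nu$, competitive kernels are bounded in $L^2$. It therefore suffices to consider sequences as in Lemma 2.1. That lemma gives $\|a\|_2\le\alpha\le\|a_0\|_2$.

For part 1, (2.2) gives $\|a\|_2^2\ge\int N^{-2}E\,d\theta$. Lemma 2.1 and $W\ge2\nu E\,d\theta$ then imply

$$\int\big(2(N-1)+N^{-2}-1\big)E\,d\theta\le0 .$$

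The bracket is positive unless $N=1$, and $E>0$. So $N=1$ almost everywhere, and $a=a_0$ by Lemma 2.2. The convergence is strong because $\alpha\le\|a_0\|_2$.

For part 2, let $\nu_i\to0$. For each $i$, choose a sequence attaining the upper limit, with weak limit $\bar a_i$ and limiting norm $\alpha_i$. The square of that upper limit is

$$\alpha_i^2-2\langle\bar a_i,a_0\rangle+\|a_0\|_2^2\le2\langle a_0-\bar a_i,a_0\rangle .$$

By Lemma 2.1 and Fatou's lemma, every weak limit point $a$ of $(\bar a_i)$ has $N(\theta,a)=1$ for $W$-almost every $\theta$. Lemma 2.2 gives $a=a_0$, so the right side tends to $0$. ∎

### 2.2. An approximate certificate for edge-separable images

Assume now that $u_0$ is edge-separable, that (1.3) holds, and that (1.4) holds with $s>8$. Let $\epsilon\le1$, and let $R=1/k$ be large.

Dilate the images by setting $U_0(z)=u_0(kz)$ and $U(z)=u(kz)$. After multiplication by $R$, the cost becomes $\|DU\|_1+\nu R\|a\|_2^2$, and the noise level becomes $R\epsilon$. Near $\Gamma_R=R\Gamma$ we use the coordinates

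$$z=R\sigma+t\,n(\sigma),\qquad\sigma\in\Gamma,\quad|t|<cR .$$

As functions of $v$ in a fixed bounded set, the coordinates of $R\sigma+v$ equal

$$(\sigma,\ n(\sigma)\cdot v)+O(1/R)\quad\text{in every }C^j\text{ norm}. \tag{2.4}$$

Let $m$ be the integer in $(s+\frac12,s+\frac32]$. Write $\|\cdot\|_{[j]}$ for the supremum of the $H^j$ norms over unit discs, or over unit arcs for a function on $\Gamma_R$. Since $a_0$ has compact support, $\hat a_0$ equals its convolution with a Schwartz function. Hence every derivative of $\hat a_0$ is $O(\langle\xi\rangle^{-s})$. Convolution with $a_0$ gains $s$ Sobolev derivatives, both globally and locally.

Let $(a,u)$ be competitive, and set

$$d=a-a_0,\qquad Y_0=a*U-a_0*U_0,\qquad w=U-Y_0-U_0 .$$

Then $\|DY_0\|_1\le2R\epsilon$, and

$$d*U_0+a_0*w+d*w=Y_1:=Y_0-a*Y_0,\qquad\|Y_1\|_1\le4R\epsilon. \tag{2.5}$$

The function $d$ is supported in $B_2$ and annihilates affine functions. We measure the deviation from the truth by

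$$V=\int\min\{\operatorname{dist}(z,\Gamma_R)^2,1\}\,d|Dw|,\qquad\Lambda=V+R\epsilon+R\|d\|_2^2 .$$

**Lemma 2.3.** *Let $\varphi$ be the push-forward of $w\,dz$ on $\{|t|<4\}$ under the projection onto $\Gamma_R$. Then*

$$\|\varphi\|_1\le\|w\|_1\lesssim(R\Lambda)^{1/2},\qquad|\langle\Psi,w-\varphi\rangle|\lesssim\Lambda\|\Psi\|_{C^1},\qquad\|d*U_0+a_0*\varphi\|_1\lesssim\Lambda .$$

*Proof.* At distance greater than $3$ from $\Gamma_R$ we have $d*U_0=0$, so $w=(w-a*w)+Y_1$. The integral of $|w|$ over this set is therefore at most $2V+4R\epsilon$.

On each normal segment, compare $w$ with its average over the part of $3<|t|<4$ on the same side. For $i=0,1$ this gives

$$\int_{|t|<4}|t|^i|w|\,dz\lesssim V+R\epsilon+\int_{|t|<4}|t|^{i+1}d|Dw| .$$

Competitiveness gives $\|Dw\|_1\lesssim R$. The case $i=0$ and the Cauchy–Schwarz inequality prove the first bound. The case $i=1$ proves the second.

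Since $a_0\in W^{1,1}$, the second bound implies $\|a_0*(w-\varphi)\|_1\lesssim\Lambda$. Also $\|d*w\|_1\lesssim\|d\|_2\|w\|_1\lesssim\Lambda$. The third bound now follows from (2.5). ∎

The next lemma distributes a filtered backprojection of $a_0$ along the edges.

**Lemma 2.4.** *There is a compactly supported $q\in C^6(\Gamma\times\mathbb R)$ such that*

$$\int_\Gamma q(\sigma,n\cdot v)\,J\,d\sigma=2\nu a_0(v)+\text{const}\qquad(v\in B_3). \tag{2.6}$$

*Moreover, $Z(\sigma,t)=\int q(\sigma,t+n\cdot v)a_0(v)\,dv$ belongs to $C^{m+3}$, and for some $c>0$,*

$$c\min(t^2,1)\le Z(\sigma,0)-Z(\sigma,t)\le2-c . \tag{2.7}$$

*Proof.* By (1.3), every direction has a neighborhood $I$ with finitely many disjoint smooth branches $\sigma_i(\theta)$ such that $n(\sigma_i)=\pm\theta$, $\kappa(\sigma_i)\ne0$ and

$$L_I(\theta):=\sum_i J(\sigma_i)/|\kappa(\sigma_i)|>2\nu E(\theta).$$

Take a finite smooth partition of unity $(\zeta_I)$ subordinate to these neighborhoods. Put the weight $\zeta_I/L_I$ on the branches belonging to $I$, and sum over $I$. We obtain a smooth $\omega\ge0$ on $\Gamma$ such that $\max 2\nu\omega E(n)<1$. The push-forward of $\omega J\,d\sigma$ under the normal direction is $d\theta$.

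Define

$$Q(n,t)=\frac1{4\pi^2}\int_{\mathbb R}\hat a_0(\lambda n)e^{i\lambda t}|\lambda|\,d\lambda .$$

Then $a_0(v)=\int Q(\theta,\theta\cdot v)\,d\theta$, and

$$Z_1(n,t):=\int Q(n,t+n\cdot v)a_0(v)\,dv=\frac1{4\pi^2}\int_{\mathbb R}|\hat a_0(\lambda n)|^2\cos(\lambda t)|\lambda|\,d\lambda .$$

It follows that

$$c\min(t^2,1)\le Z_1(n,0)-Z_1(n,t)\le2E(n).$$

The function $Q$ tends to $0$ uniformly as $|t|\to\infty$. We may therefore cut it off smoothly at large $|t|$, keeping these inequalities and the inversion formula on $B_3$. Each derivative in $n$ or $t$ costs one power of $\lambda$, also after the cutoff. Hence $Q\in C^6$, and $Z_1\in C^j$ for $j<2s-2$. This includes $j=m+3$.

The weight $\omega$ may vanish, so we add a term with constant backprojection. Choose $Q_2\in C_c^\infty(\mathbb R)$ equal to $100-t^2$ on $[-7,7]$, with values in $[0,51]$ elsewhere. Define $Z_2$ from $Q_2$ as above. Since $a_0$ is centered, $Z_2(n,0)-Z_2(n,t)$ equals $t^2$ for $|t|\le5$. For $|t|\ge5$ it lies in $[5,100]$.

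Choose a quadratic form $\Pi$ such that $\int\Pi(\theta)\theta\theta^T d\theta=\int_\Gamma nn^TJ\,d\sigma$, and set

$$q=2\nu\omega Q+\delta\,(1-\omega\Pi(n))\,Q_2 .$$

Then (2.6) holds, and $Z=\omega(2\nu Z_1-\delta\Pi Z_2)+\delta Z_2$. This satisfies (2.7) for small $\delta>0$. ∎

**Lemma 2.5.** *There are functions $e$ and $\Psi$, with $\|e\|_{C^5(B_3)}\lesssim1$ and $\|\Psi\|_{[m+1]}\lesssim1/R$, such that for small $k$ and $\epsilon$ every competitive pair satisfies*

$$\Lambda\lesssim R\epsilon+|\langle e,d\rangle|+|\langle\Psi,w\rangle| . \tag{2.8}$$

*Proof.* Let $0\le\chi\le1$ be a smooth cutoff with small support, equal to $1$ near $0$. Define the vector fields

$$p=q(\sigma,t)\,n(\sigma),\qquad P=\big[\chi(t/R)(1-Z(\sigma,0))+Z(\sigma,t)\big]n(\sigma).$$

By (2.7), $P=n$ on $\Gamma_R$ and $|P|\le1-c\min\{\operatorname{dist}(\cdot,\Gamma_R)^2,1\}$. Pairing $P$ with $D(U_0+w)$ gives

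$$\|DU\|_1+2R\epsilon\ge\|DU_0\|_1+cV+\langle P,Dw\rangle . \tag{2.9}$$

Put $\Psi=\operatorname{div}(P-\check a_0*p)$. On a disc of fixed radius about $R\sigma_0$, compare $p$ with the frozen field

$$p_0(z)=q\big(\sigma_0,n(\sigma_0)\cdot(z-R\sigma_0)\big)\,n(\sigma_0).$$

By (2.4), $p-p_0=O(1/R)$ in $C^5$, and $Zn-\check a_0*p_0=O(1/R)$ in $C^{m+2}$. Since $s+5\ge m+2$, we get $\|Zn-\check a_0*p\|_{[m+2]}\lesssim1/R$. The remaining part of $P$ is a fixed $C^{m+3}$ function of $z/R$. Thus $\|\Psi\|_{[m+1]}\lesssim1/R$.

Testing the gradient of (2.5) against $p$ gives

$$\langle P,Dw\rangle=-\langle p,d*DU_0\rangle-\langle p,d*Dw\rangle-\langle\Psi,w\rangle+O(R\epsilon). \tag{2.10}$$

By (2.4) and (2.6),

$$\int p(z+v)\cdot dDU_0(z)=R\,(2\nu a_0(v)+\text{const})+e(v),\qquad\|e\|_{C^5(B_3)}\lesssim1 .$$

Therefore

$$\langle p,d*DU_0\rangle=2\nu R\langle a_0,d\rangle+\langle e,d\rangle . \tag{2.11}$$

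It remains to bound the bilinear term. Suppose that $\|F\|_{C^1(\Gamma)}\lesssim1$. Let $\psi$ be $F(\sigma)$ times a fixed cutoff in $t$ that equals $1$ on $|t|\le3$. Then $\check a_0*\psi=F+O(1/R)$ on $\Gamma_R$. By (2.4), the gradient of $v\mapsto\langle\psi(\cdot+v),U_0\rangle$ is constant on $B_2$ up to $O(1)$. Since $d$ annihilates affine functions, $|\langle\psi,d*U_0\rangle|\lesssim\|d\|_2$. Lemma 2.3 now gives

$$|\langle F,\varphi\rangle|\lesssim\Lambda+\|w\|_1/R+\|d\|_2 .$$

For $v\in B_2$ we have $\operatorname{div}p(R\sigma+v)=\partial_tq(\sigma,n\cdot v)+O(1/R)$, and the leading term is such an $F$. By Lemma 2.3, the same bound therefore holds for $|\langle\operatorname{div}p(\cdot+v),w\rangle|$. Integrating against $d$ yields

$$|\langle p,d*Dw\rangle|\lesssim(\|d\|_2+1/R)\,\Lambda . \tag{2.12}$$

Competitiveness says that

$$\|DU\|_1-\|DU_0\|_1+2\nu R\langle a_0,d\rangle+\nu R\|d\|_2^2\le0 .$$

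Combining this with (2.9)–(2.12), we find

$$cV+\nu R\|d\|_2^2\le CR\epsilon+|\langle e,d\rangle|+|\langle\Psi,w\rangle|+C(\|d\|_2+1/R)\Lambda .$$

By Theorem 1.5, $\|d\|_2\to0$ uniformly as $k,\epsilon\to0$. The last term can thus be absorbed. ∎

### 2.3. Stability of the linearized problem

Direct estimates bound the last two terms of (2.8) by a multiple of $\Lambda^{1/2}$. Exactness requires bounds that are linear in $\Lambda$. In this subsection we also assume (1.5), and we use the weak norms

$$\|d\|_*=\sup_\xi\langle\xi\rangle^{-7/2}|\hat d(\xi)|,\qquad\|\varphi\|_*=\sup\{|\langle F,\varphi\rangle|:\|F\|_{[m]}\le1\}.$$

Multiplying $e$ by a cutoff and using Parseval's identity and Cauchy–Schwarz gives

$$\Big|\int d(v)e(v)e^{-i\xi\cdot v}dv\Big|\lesssim\langle\xi\rangle^{7/2}\|d\|_*\|e\|_{C^5(B_3)} . \tag{2.13}$$

**Proposition 2.6.** *Let $R$ be large. Let $d\in L^2$ be supported in $B_2$ and annihilate affine functions, and let $\varphi$ be a finite signed measure on $\Gamma_R$. With $Y=d*U_0+a_0*\varphi$,*

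$$R^{1/2}\|d\|_*+\|\varphi\|_*\lesssim\|Y\|_1 .$$

In words, a change of the kernel and a displacement of the edges cannot cancel, except through a common shift. We detect $d$ with waves normal to the edges, and $\varphi$ with slightly oblique waves.

**Lemma 2.7.** $R^{1/2}\|d\|_*\lesssim\|Y\|_1+\|\varphi\|_*$.

*Proof.* If $\psi$ is bounded in $C^2$, then $\check a_0*\psi$ is locally bounded in $H^{s+2}$. Its trace on $\Gamma_R$ is locally bounded in $H^{s+3/2}\subset H^m$. Hence

$$|\langle\psi,d*U_0\rangle|\lesssim(\|Y\|_1+\|\varphi\|_*)\|\psi\|_{C^2}. \tag{2.14}$$

Since $\hat d(0)=0$, (2.13) provides $c>0$ such that $|\hat d(\xi)|\le\frac12\|d\|_*$ for $|\xi|\le c$. Now let $|\xi|\ge c$ and $\theta=\xi/|\xi|$. By (1.3), some point of $\Gamma$ has normal $\pm\theta$ and non-zero curvature. Choose a smooth cutoff $\chi$ equal to $1$ near that point, whose support meets $\Gamma$ in a short arc of non-zero curvature. Finitely many cutoffs serve all $\theta$.

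For $\psi=-\theta\cdot\nabla(\chi(z/R)e^{-i\xi\cdot z})$ we have $\|\psi\|_{C^2}\lesssim\langle\xi\rangle^3$ and

$$\langle\psi,d*U_0\rangle=\int d(v)S(v)e^{-i\xi\cdot v}dv,\qquad S(v)=R\int_\Gamma\chi(\sigma+v/R)\,(\theta\cdot n)\,e^{-iR\xi\cdot\sigma}J\,d\sigma .$$

The phase has one critical point, which is non-degenerate. Stationary phase [14, Chapter VIII] gives

$$|S(0)|\asymp(R/|\xi|)^{1/2},\qquad\|S-S(0)\|_{C^5(B_3)}\lesssim|S(0)|/R .$$

By (2.13) and (2.14),

$$\langle\xi\rangle^{-7/2}|\hat d(\xi)|\lesssim R^{-1/2}(\|Y\|_1+\|\varphi\|_*)+R^{-1}\|d\|_* .$$

Take the supremum over $\xi$ and absorb the last term. ∎

**Lemma 2.8.** *Let $F$ be supported in a unit arc of $\Gamma_R$ about $z_0$, with $\|F\|_{H^m}\le1$. There is a function $\psi$, supported within distance $O(R^{1/10})$ of $z_0$, such that*

$$|\psi(z)|\lesssim\langle z-z_0\rangle^{-2},\qquad\|\check a_0*\psi-F\|_{H^m(\Gamma_R)}\lesssim R^{-4/5},\qquad|\langle\psi,d*U_0\rangle|\lesssim R^{-4/5}\|d\|_* .$$

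*Proof. Step 1: oblique coordinates.* Let $\tau,n$ be the unit tangent and normal at $z_0$, and write $z=z_0+x\tau+yn$. For a small fixed $\gamma>0$, use the area-preserving affine coordinates $(X,y)$ with $X=x+y/\gamma$. In these coordinates the transform of the kernel is

$$A(\xi,\eta)=\hat a_0\big(\xi(\tau+n/\gamma)+\eta n\big).$$

Let $\chi_0\in C_c^\infty(\mathbb R)$ be even, non-negative and equal to $1$ on $[-C_0-1,C_0+1]$. We claim that

$$M(\xi):=\int\chi_0(\eta)|A(\xi,\eta)|^2d\eta\gtrsim\langle\xi\rangle^{-2s}. \tag{2.15}$$

Write $\xi(\tau+n/\gamma)=\lambda\theta$, where $\theta$ is a unit vector with $|\theta-n|\le\gamma$. Choose $r$ as in (1.5). Within distance $C_0+1$ of $\lambda\theta$ we have $|\nabla\hat a_0|\lesssim\langle\lambda\rangle^{-s}$, with a constant independent of $\gamma$. Thus $|A(\xi,\eta)|\ge(2C_0)^{-1}\langle\lambda\rangle^{-s}$ when $\gamma$ and $|\eta-r|$ are below a fixed constant. This proves (2.15).

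Put $\ell=R^{1/10}$. Within distance $O(\ell)$ of $z_0$, the edge is a graph $y=g(X)$ with

$$\|g\|_{C^j}\lesssim\ell^2/R=R^{-4/5}\qquad\text{for each }j .$$

There $U_0=\text{const}+J1_{y>g(X)}$. We regard $F$ as a function of $X$.

*Step 2: the straight edge.* Let $H_1(X,y)=\beta(X)\beta_1(y)$ be smooth and compactly supported, with $\int\beta=1$ and $\beta_1=1$ on $[-3,3]$. The function $F_1=(\check a_0*H_1)(\cdot,0)$ has integral $1$. Put $F_0=F-(\int F)F_1$, and define

$$\hat H_0(\xi,\eta)=2\pi\hat F_0(\xi)\frac{\chi_0(\eta)A(\xi,\eta)}{M(\xi)},\qquad H=H_0+\Big(\int F\Big)H_1 .$$

By construction, and because $\hat F_0(0)=0$,

$$(\check a_0*H)(X,0)=F(X),\qquad\int H(X,y)\,dX=\int F\quad\text{for }|y|\le3 . \tag{2.16}$$

All derivatives of $\chi_0A/M$ are $O(\langle\xi\rangle^s)$, and $\eta$ is bounded on its support. Moreover, $F_0$ has bounded support and $m-s>1/2$. Hence, for all $i,j$,

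$$\|\langle(X,y)\rangle^i\partial_y^jH\|_{H^{m-s}}+\|\langle(X,y)\rangle^i\partial_y^jH\|_\infty\lesssim_{i,j}1 . \tag{2.17}$$

Let $\psi$ be $H$ cut off smoothly at distance $\ell$ from $z_0$. Then $\psi$ also satisfies (2.17), which proves the first bound. In each of these norms, $H-\psi$ is smaller than any power of $1/R$.

*Step 3: bending the edge.* The Sobolev inequality in the variable $y$ gives

$$\|G(X,rg(X))\|_{H^m(dX)}\lesssim\|G\|_{H^m}+\|\partial_yG\|_{H^m}\qquad(0\le r\le1).$$

Apply this to $\check a_0*(H-\psi)$ and to $\partial_y(\check a_0*H)$. Together with the identity

$$(\check a_0*H)(X,g(X))-F(X)=g(X)\int_0^1\partial_y(\check a_0*H)(X,rg(X))\,dr ,$$

it proves the second bound, with no loss of derivatives.

Finally, $\langle\psi,d*U_0\rangle=J\langle e_1,d\rangle$, where in the oblique coordinates

$$e_1(v)=\int\!\!\int_{y>g(X-v_1)+v_2}\psi(X,y)\,dy\,dX .$$

Derivatives in $v$ fall only on $g$ and on the $y$ variable of $\psi$. By (2.17), replacing $g$ by $0$ and $\psi$ by $H$ changes $e_1$ by $O(R^{-4/5})$ in $C^5(B_3)$. By (2.16), the resulting function is affine on $B_3$, so $d$ annihilates it. The third bound follows from (2.13). ∎

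*Proof of Proposition 2.6.* Let $\|F\|_{[m]}\le1$. Split $F$ by a partition of unity into $O(R)$ pieces supported in unit arcs. Let $\psi$ be the sum of the functions that Lemma 2.8 assigns to the pieces.

The decay estimate gives $\|\psi\|_\infty\lesssim1$. Each unit arc meets the supports of $O(R^{1/10})$ error terms, so $\|\check a_0*\psi-F\|_{[m]}\lesssim R^{-7/10}$ on $\Gamma_R$. Now

$$\langle F,\varphi\rangle=\langle\psi,Y\rangle-\langle\psi,d*U_0\rangle+\langle F-\check a_0*\psi,\varphi\rangle .$$

It follows that

$$\|\varphi\|_*\lesssim\|Y\|_1+R^{1/5}\|d\|_*+R^{-7/10}\|\varphi\|_* .$$

By Lemma 2.7, the middle term is $O(R^{-3/10})(\|Y\|_1+\|\varphi\|_*)$. Thus $\|\varphi\|_*\lesssim\|Y\|_1$ for large $R$. A second use of Lemma 2.7 finishes the proof. ∎

### 2.4. Exact and stable recovery

*Proof of Theorems 1.3 and 1.4.* Let $k$ and $\epsilon$ be small enough for Lemma 2.5. Lemma 2.3 and Proposition 2.6 give

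$$\|d\|_*\lesssim R^{-1/2}\Lambda,\qquad\|\varphi\|_*\lesssim\Lambda .$$

By (2.13), Lemma 2.3 and the trace inequality,

$$|\langle e,d\rangle|\lesssim R^{-1/2}\Lambda,\qquad|\langle\Psi,w\rangle|\le|\langle\Psi,w-\varphi\rangle|+|\langle\Psi,\varphi\rangle|\lesssim R^{-1}\Lambda .$$

For large $R$, (2.8) therefore yields $\Lambda\lesssim R\epsilon$. In particular, $\|d\|_2^2\lesssim\epsilon$.

If $\epsilon=0$, then $\Lambda=0$, so $d$, $Y_0$ and $w$ all vanish. Every competitive pair is thus a shift of the truth. Conversely, every shift with kernel in $\mathcal A$ is feasible and has the same cost. This proves Theorem 1.3.

Without (1.5), we use instead

$$|\langle e,d\rangle|+|\langle\Psi,w\rangle|\lesssim\|d\|_2+\|w\|_1/R\lesssim(\Lambda/R)^{1/2}.$$

Then (2.8) gives $\Lambda\lesssim R\epsilon+1/R$, and hence $\|d\|_2^2\lesssim\epsilon+k^2$.

When $\epsilon$ exceeds a fixed constant, both error bounds follow from the $L^2$ bound on competitive kernels. ∎

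### 2.5. The roles of separation and orientation

In both examples $\epsilon=0$, and $a_0$ is the normalized Wendland kernel proportional to

$$(1-r)_+^8(32r^3+25r^2+8r+1),\qquad r=2|v| .$$

It satisfies $\hat a_0(\xi)\asymp\langle\xi\rangle^{-9}$ [17, Theorem 10.35], so it is covered by Theorem 1.3. Note that $\hat\beta/\hat a_0$ is a Schwartz function for every $\beta\in C_c^\infty$.

*Example 2.9 (One corner destroys exactness).* Suppose that near some point $z_0$ the image $u_0\in BV$ takes two different values, separated by a corner made of two non-parallel segments. Then the truth is not a global minimizer for any $k,\nu>0$.

Take a smooth $\beta\in\mathcal A$ that is positive on $B_{1/2}$, and a constant $C$ with $C\beta\ge|\Delta a_0|$. For small $\delta$,

$$a=a_0-\delta^2\Delta a_0+C\delta^2(\beta-a_0)\in\mathcal A .$$

Let $G_\delta$ be the positive probability density with transform $(1+\delta^2|\xi|^2)^{-1}$. Then

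$$\frac{\hat a_0}{\hat a}=\frac{\hat G_\delta}{1+C\delta^2\hat G_\delta(\hat\beta/\hat a_0-1)} .$$

By a Neumann series, this is the transform of some $h$ with $\|h-G_\delta\|_1=O(\delta^2)$. The pair $(a,h^k*u_0)$ is feasible.

The function $G_\delta^k*|Du_0|-|G_\delta^k*Du_0|$ is non-negative. Because the two normals at $z_0$ differ, rescaling shows that its integral over the disc of radius $k\delta$ about $z_0$ is at least $ck\delta$ for small $\delta$. The cost therefore drops by at least $ck\delta-O(\delta^2)>0$.

*Example 2.10 (Polygons fail even for small blur).* Let $u_0$ be piecewise constant with finitely many straight edges. Then $\liminf_{k\to0}\operatorname{err}(k,0,\nu)>0$ for every $\nu>0$, and all global minimizers stay away from $a_0$.

Let $\mathcal P$ be the product of the derivatives along the edge directions. Near $0$, the kernel $a_0$ is a polynomial in $|v|$ with a non-zero odd part. Thus $\mathcal Pa_0$ does not vanish identically in the interior of $B_{1/2}$. Choose a smooth $\beta$ supported there with $\langle a_0,\mathcal P\beta\rangle>0$. For a small fixed $\delta$,

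$$a=a_0-\delta\mathcal P\beta\in\mathcal A,\qquad\|a\|_2^2=\|a_0\|_2^2-c,\quad c>0 .$$

Also $a_0=a+a*\mathcal PS$ for a Schwartz function $S$. Hence $(a,u)$ is feasible for $u=u_0+(\mathcal PS)^k*u_0$.

Differentiating a segment measure along its own direction leaves two point masses. Therefore $\|Du-Du_0\|_1=O(k)$, and this pair beats the truth by $\nu c-O(k)$. On the other hand, every feasible image has total variation at least $\|a_0^k*Du_0\|_1=\|Du_0\|_1-o(1)$. So every feasible pair that is at least as good has squared kernel norm at most $\|a_0\|_2^2-c+o(1)$.

## 3. Conclusion

For planar images with separated smooth curved edges and kernels of order $s>8$, the model (1.2) has the truth as its unique global minimizer, up to a shift, over a whole interval of blur sizes. The recovery is stable under noise. Separation of edges gives exactness, while a sufficient supply of edge orientations already gives recovery in the small-blur limit. It remains open whether exactness holds for discontinuous kernels or for all $C^\infty$ kernels, how large $k_0$ can be, and whether the global minimizer can be computed efficiently.
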